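# Multicalibration Without Averaging: Last-Iterate Game Dynamics for Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret dynamics solve multi-objective learning problems on average over time, while their individual iterates can cycle forever. Haghtalab, Jordan and Zhao nevertheless found experimentally that the last iterate is well multicalibrated, and had no guarantee to account for it. We show that averaging can be dropped, assuming nothing about the adversary except a regret bound. In every problem with finitely many hypotheses, and so in every finite zero-sum game, ordinary Hedge converges in last iterate once it is tuned to learn more slowly than its adversary. No algorithm can guarantee this against adversaries whose regret is of the same order as its own. In multicalibration, where objectives are non-convex and may be discontinuous, almost all iterates of Hedge approach multicalibration, and all iterates of a damped variant do. We also determine the price of not averaging. Against an adversary with regret $R$ over $T$ rounds, the time average has error of order $R/T$, whereas the optimal error of a typical iterate is of order $(R/T)^{1/3}$.

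## 1 Introduction

Multicalibration asks a predictor to be calibrated on each of many overlapping groups [HKRR18]. Haghtalab, Jordan and Zhao [HJZ23] cast it as a game between a learner, who proposes predictors, and an adversary, who proposes calibration tests. Their framework offers a choice. If the adversary best-responds, some single iterate is multicalibrated. If the adversary is merely no-regret, it needs just one sample per round, but the guarantee covers only the uniform mixture of all iterates. A mixture can be multicalibrated even when none of its components is close to calibrated.

Their experiments did not bear out this trade-off. The last iterates of no-regret versus no-regret dynamics were among the best deterministic predictors that they found. Theory points the other way. Hedge with a fixed step size fails to converge even in matching pennies [MPP18, BP18], and multicalibration adds non-convexity, discontinuity and sampling noise. This raises the question that we study: *when does a regret bound on the adversary make the learner's individual iterates good?*

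Our approach to multicalibration rests on two observations. First, calibration tests come in opposite pairs. Regret bounds therefore control cumulative violations from both sides, and hence on every window of time. A learner with step size $\eta$ barely moves during a window much shorter than $1/\eta$. The usual bound on cumulative violations is of order $1/\eta$, which is just too large to say anything about such a window.

Second, that bound can only rarely be tight. The adversary earns its payoff by pushing the learner toward the Bayes predictor, and it sustains a cycle by spending this payoff to push the learner back. When the learner's step size decays, old payoff buys less movement, and cycles die out. Our contributions are of three kinds.

**1) Last-iterate multicalibration.** Against any no-regret adversary, almost all iterates of a suitably slow Hedge learner approach multicalibration (Theorem 4.1). This covers the one-sample-per-round algorithm of [HJZ23], with only its step sizes changed. With a damping step, the entire sequence of iterates does so (Theorem 4.2). For Optimistic Hedge on both sides, with exact feedback and Lipschitz tests, we bound the total number of miscalibrated iterates in an infinite run (Theorem 4.4).

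**2) The price of not averaging.** A typical iterate of damped Hedge has error $O((KR/T)^{1/3})$, where $K=O(\ln k)$ for $k$ classes (Theorem 4.3). For general families of tests, no deterministic learner that sees only its own costs can do better, even in its final output (Theorem 5.2). Nor can it have a uniform rate at every timestep (Proposition 5.3).

**3) A sharp threshold for multi-objective learning.** With finitely many hypotheses, Hedge tuned for regret $O(b_t)$ converges to the maximum-entropy optimal solution against every adversary with regret $o(b_t)$, provided $\sqrt t\ll b_t\ll t$ (Theorem 6.1). No learner can replace $o(b_t)$ by $O(b_t)$ (Theorem 6.2).

| Problem | Learner | Adversary | Guarantee for single iterates | Reference |
|---|---|---|---|---|
| MC | Hedge | Any no-regret | Almost all converge | Thm 4.1 |
| MC | Damped Hedge | Any no-regret | All converge | Thm 4.2 |
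| MC | Damped Hedge | Regret $R$ | Mean error $O((KR/T)^{1/3})$ | Thm 4.3 |
| MC (Lipschitz) | Optimistic Hedge | Optimistic Hedge | $\widetilde O(\varepsilon^{-4})$ bad iterates in total | Thm 4.4 |
| General tests | Any uncoupled | Regret $R$ | Mean error $\Omega((KR/T)^{1/3})$ | Thm 5.2 |
| Finite class | Hedge, regret $O(b_t)$ | Regret $o(b_t)$ | All converge | Thm 6.1 |
| Finite class | Any, regret $O(b_t)$ | Regret $O(b_t)$ | Convergence can fail | Thm 6.2 |

*Table 1: Summary of results. MC stands for multicalibration. Theorems 4.1–4.3 and 5.2 use the relaxed error of Definition 2.2, which is equivalent to the usual error for Lipschitz tests.*

These are results about dynamics. They do not improve the sample complexity of deterministic multicalibration, for which optimal algorithms are known [NR26]. They also do not cover the geometrically decaying step sizes used in the experiments of [HJZ23].

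### 1.1 Related Work

Noarov and Roth [NR26] obtain sample-optimal deterministic multicalibration by rounding a time-averaged predictor, and Okoroafor [Oko26] uses this approach with an ERM oracle. Convergence of boosting-style methods is studied in [HLP+26, YL26]. We know of no earlier guarantee for individual iterates of no-regret versus no-regret multicalibration.

Last-iterate convergence in games is usually obtained by prescribing both players' algorithms, using optimism [DP19, MLZ+19] or regularization toward an anchor [PML+21]. Two-timescale analyses [LC03, LJJ20, DFG20] also make one player slow, but they rely on the fast player tracking a best response. A regret bound does not imply such tracking. Dinh et al. [DNZT21] obtain convergence with the help of a player who knows the payoff matrix. Our learners know nothing about the game, and our adversaries are arbitrary apart from their regret.

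Several of our ingredients have precedents. Lemma 3.1 is in the spirit of Landau's inequality and Barbalat's lemma. The damping step is an entropic form of elastic averaging [ZCL15]. Bounding path lengths through a nonnegative sum of regrets, as in Theorem 4.4, is due to [APFS22]. Relaxed error is modeled on the distance to calibration [BGHN23]. Theorem 5.2 is a resisting-oracle argument on a chain, as in [NY83, CDHS20].

## 2 Preliminaries

Let $D$ be a distribution on $\mathcal X\times[k]$, and let $\delta_y$ be the one-hot vector of a label $y$. A *predictor* is a map $h:\mathcal X\to\Delta_k$. A *non-deterministic predictor* is a finitely supported distribution over predictors. All functions are assumed measurable.

The Bayes predictor is $\mu(x)=\mathbb E[\delta_y\mid x]$. We write $\|h-h'\|=\mathbb E_x\|h(x)-h'(x)\|_1$. Throughout, $K\ge1$ is an upper bound on $\mathbb E_x\,\mathrm{KL}(\mu(x)\,\|\,\mathrm{Uniform})$. One can always take $K=\max\{1,\ln k\}$.

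### 2.1 Multicalibration

**Definition 2.1.** A *test* is a function $f:\mathcal X\times\Delta_k\to[-1,1]^k$. Its *violation* at $h$ is
$$G_f(h)=\mathbb E_{(x,y)\sim D}\,\langle f(x,h(x)),\,h(x)-\delta_y\rangle\in[-2,2].$$
Given a family $\mathcal F$ of tests that is closed under negation, the *error* of a possibly non-deterministic predictor $p$ is $\mathrm{err}(p)=\sup_{f\in\mathcal F}\mathbb E_{h\sim p}G_f(h)\geq 0$.

The binned multicalibration of [HJZ23] uses the tests $f(x,u)=\pm1[x\in S,\,u\in v]\,\delta_j$, over groups $S$, bins $v$ and classes $j$. Smooth and low-degree multicalibration [KF08, GKSZ22] use *$L$-Lipschitz* tests, meaning that $\|f(x,u)-f(x,u')\|_\infty\le L\|u-u'\|_1$. We always take $L\ge1$.

With hard bins, an arbitrarily small change to a predictor can change its error by a constant. We therefore measure iterates by the following quantity.

**Definition 2.2.** The *relaxed error* of a predictor $h$ is
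$$\mathrm{err}^\circ(h)=\inf_p\big\{\mathrm{err}(p)+\mathbb E_{h'\sim p}\|h-h'\|\big\}.$$

Thus $\mathrm{err}^\circ(h)$ is small when a small random perturbation of $h$ is multicalibrated. Clearly $\mathrm{err}^\circ(h)\le\mathrm{err}(h)$. The next fact gives two converses.

**Fact 2.3.**

(a) *For $L$-Lipschitz tests, $|G_f(h)-G_f(h')|\le3L\|h-h'\|$. Hence $\mathrm{err}(h)\le3L\,\mathrm{err}^\circ(h)$.*

(b) *Consider binary labels, and let $\mathcal F$ be the binned tests for $\lambda n$ equal bins of $[0,1]$. For $j\in[n]$, let $\mathrm{err}_j$ be the binned error for the coarser grid, of width $1/\lambda$, that keeps the edges with index $j$ modulo $n$. Then*
$$\frac1n\sum_{j=1}^n\mathrm{err}_j(h)\le2\lambda n\,\mathrm{err}^\circ(h)+\frac1n .$$

*Proof.* For (a), changing $u$ to $u'$ changes $\langle f(x,u),u-\delta_y\rangle$ by at most $(2L+1)\|u-u'\|_1$.

For (b), identify $h(x)$ with the probability of class 1, so that $\|h-h'\|=2\,\mathbb E|h(x)-h'(x)|$. A coarse bin is a union of at most $n$ fine bins, so $\mathrm{err}_j(p)\le n\,\mathrm{err}(p)$. Replacing $h'$ by $h$ changes a coarse violation by at most $\|h-h'\|/2$ plus the probability that the two predictions lie in different coarse bins.

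Let $\theta=1/(2\lambda n)$. The bins can differ only if $|h(x)-h'(x)|\ge\theta$, or if $h(x)$ is at distance less than $\theta$ from a coarse edge. The first event has probability at most $\lambda n\|h-h'\|$. For each $x$, the second holds for at most one $j$. Average over $j$ and $h'\sim p$, and take the infimum over $p$. ∎

### 2.2 Multi-Objective Learning

A multi-objective learning problem $(\mathcal D,\mathcal G,\mathcal H)$ consists of data distributions, $[0,1]$-valued losses and hypotheses [HJZ23]. The goal is to find $p\in\Delta(\mathcal H)$ that minimizes the worst expected loss $\mathcal L^*(p)=\sup_{D,\ell}\mathcal L_{D,\ell}(p)$.

At timestep $t$, the learner plays $p_t$ and the adversary plays a mixture $q_t$ of pairs $(D,\ell)$. Let $R_t$ be nondecreasing, with $R_0=0$. The adversary *has regret $R_t$* if, for every $t$,
$$\sup_{D,\ell}\sum_{s\le t}\mathcal L_{D,\ell}(p_s)\le\sum_{s\le t}\mathcal L_{q_s}(p_s)+R_t .$$
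This is a condition on the realized play only. The adversary may know the learner's algorithm and see $p_t$ before choosing $q_t$.

**Multicalibration dynamics.** Here the learner plays a deterministic predictor $h_t$, and the adversary plays $q_t\in\Delta(\mathcal F)$. The learner receives no samples. It sees only the cost $c_t(x)=\mathbb E_{f\sim q_t}f(x,h_t(x))$. The adversary's payoff is
$$g_t=\mathbb E_{f\sim q_t}G_f(h_t)=\mathbb E_x\langle c_t(x),\,h_t(x)-\mu(x)\rangle,$$
and its regret condition reads
$$\Lambda_t:=\sup_{f\in\mathcal F}\sum_{s\le t}G_f(h_s)\ \le\ B_t:=\sum_{s\le t}g_s+R_t. \tag{1}$$
Since $\mathcal F$ is closed under negation, $0\le\Lambda_t\le B_t$.

The main example is the adversary of [HJZ23], run with an anytime step size.

**Fact 2.4.** *Let $|\mathcal F|=m\ge2$ and $\delta\le1/2$. Suppose the adversary estimates all violations of $h_t$ on one fresh sample, runs anytime Hedge on these estimates, and plays a single test drawn from its current Hedge distribution. With probability $1-\delta$, it has regret $R_t=C\sqrt{t\ln(mt/\delta)}$ for a universal constant $C$.*

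*Proof.* Let $\widehat G_t$ be the vector of estimates, $\pi_t$ the Hedge distribution, and $f_t\sim\pi_t$ the test played. Hedge has regret $O(\sqrt{t\ln m})$ on the estimates [CL06, Theorem 2.3]. The $m+1$ sequences $\widehat G_t(f)-G_f(h_t)$ and $\langle\pi_t,\widehat G_t\rangle-G_{f_t}(h_t)$ are bounded martingale differences. Apply Azuma's inequality to each of them at each time $t$, with failure probability $\delta/(2(m+1)t^2)$. ∎

## 3 Tools for Analyzing Single Iterates

**Windows.** Our first lemma turns bounds on cumulative violations into bounds on individual predictors.

**Lemma 3.1 (Windows).** *Let $I=\{t,\dots,t+\tau-1\}$. The uniform mixture of $(h_s)_{s\in I}$ has error at most $(\Lambda_{t-1}+\Lambda_{t+\tau-1})/\tau$. Consequently, for every predictor $h$,*
$$\mathrm{err}^\circ(h)\le\frac{B_{t-1}+B_{t+\tau-1}}{\tau}+\frac1\tau\sum_{s\in I}\|h_s-h\|.$$

*Proof.* We have $\sum_{s\in I}G_f(h_s)=\sum_{s\le t+\tau-1}G_f(h_s)+\sum_{s\le t-1}G_{-f}(h_s)$. The second claim follows from (1) and Definition 2.2. ∎

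**Damped Hedge.** As in [HJZ23], our learner runs a separate algorithm at each $x$. It keeps a *shadow* predictor $a_t$ alongside the predictor $h_t$ that it plays. After each Hedge step, the two move toward one another.

> **Algorithm 1: Damped Hedge**
>
> Input: nonincreasing step sizes $\eta_t>0$ and damping rates $\gamma_t\in[0,1/2]$.
>
> Initialize $h_1(x)$ and $a_1(x)$ to be uniform. At timestep $t$, play $h_t$ and receive $c_t$. For every $x$, set, coordinatewise and normalizing to sum to one,
> $$\tilde h_t\propto h_t\,e^{-\eta_tc_t},\qquad h_{t+1}\propto\tilde h_t^{\,1-\gamma_t}a_t^{\,\gamma_t},\qquad a_{t+1}\propto a_t^{\,1-\gamma_t}\tilde h_t^{\,\gamma_t}.$$

With $\gamma_t=0$, this is the ordinary multiplicative update. Define
$$\Phi_t=\mathbb E_x\big[\mathrm{KL}(\mu(x)\|h_t(x))+\mathrm{KL}(\mu(x)\|a_t(x))\big],\qquad d_t=\|\tilde h_t-a_t\|.$$
The damping step lowers $\Phi_t$ whatever the unknown $\mu$ is.

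**Lemma 3.2 (One step).** *There are numbers $J_t\ge\gamma_td_t^2/2$ such that*

1. $\Phi_{t+1}\le\Phi_t-\eta_tg_t+\eta_t^2/2-J_t$;
2. $\|\tilde h_t-h_t\|\le\eta_t$;
3. $\|a_{t+1}-a_t\|$ *and* $\|h_{t+1}-\tilde h_t\|$ *are each at most* $\gamma_td_t+2J_t$.

*Proof.* Fix $x$ and write $u=\tilde h_t(x)$, $v=a_t(x)$ and $\gamma=\gamma_t$. The normalizers of the damping step are $Z=\sum_ju_j^{1-\gamma}v_j^\gamma$ and $Z'=\sum_jv_j^{1-\gamma}u_j^\gamma$. Set $J_t=\mathbb E_x[2-Z-Z']$.

As a function of $\gamma$, the quantity $2-Z-Z'$ is concave. It vanishes at $0$ and equals $\sum_j(\sqrt{u_j}-\sqrt{v_j})^2$ at $1/2$. By Cauchy–Schwarz, this sum is at least $\|u-v\|_1^2/4$. So $2-Z-Z'\ge\gamma\|u-v\|_1^2/2$, and Jensen's inequality gives $J_t\ge\gamma d_t^2/2$.

For the first claim, Hoeffding's lemma gives, at each $x$,
$$\mathrm{KL}(\mu\|\tilde h_t)-\mathrm{KL}(\mu\|h_t)=\eta_t\langle c_t,\mu\rangle+\ln\langle h_t,e^{-\eta_tc_t}\rangle\le-\eta_t\langle c_t,h_t-\mu\rangle+\eta_t^2/2 .$$
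Since $h_{t+1}a_{t+1}=uv/(ZZ')$ coordinatewise, the damping step changes the sum of the two divergences by $\ln(ZZ')\le Z+Z'-2$.

For the second claim, consider the path $r_\theta\propto h_te^{-\theta c_t}$ for $\theta\in[0,\eta_t]$. Its $\ell_1$ speed is the mean absolute deviation of $c_t$ under $r_\theta$, which is at most $1$.

For the third claim, the vector $v^{1-\gamma}u^\gamma$ has total mass $Z'$ and is coordinatewise at most $(1-\gamma)v+\gamma u$. It is therefore at $\ell_1$ distance $1-Z'$ both from this average and from its own normalization. Hence $\|a_{t+1}(x)-v\|_1\le\gamma\|u-v\|_1+2(1-Z')$. The bound for $h_{t+1}$ is symmetric, and $Z,Z'\le 1$. ∎

The next lemma is our main tool. Its middle term is the depreciation of the adversary's accumulated payoff.

**Lemma 3.3 (Dissipation).** *If the adversary has regret $R_t$, then for every $t$,*
$$\eta_tB_t+\sum_{s<t}(\eta_s-\eta_{s+1})B_s+\sum_{s\le t}J_s\ \le\ M_t:=2K+\sum_{s\le t}\Big(\frac{\eta_s^2}2+\eta_s(R_s-R_{s-1})\Big).$$
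*All terms on the left are nonnegative. In particular, the time average of $h_1,\dots,h_t$ has error at most $M_t/(t\eta_t)$.*

*Proof.* Sum the first claim of Lemma 3.2, using $\Phi_1\le2K$ and $\Phi_{t+1}\ge0$. This gives
$$\sum_{s\le t}(\eta_sg_s+J_s)\le2K+\sum_{s\le t}\eta_s^2/2 .$$
Substitute $g_s=(B_s-B_{s-1})-(R_s-R_{s-1})$ and sum by parts, using $B_0=0$. ∎

## 4 Last-Iterate Multicalibration

We call step sizes *admissible* for $R_t$ if $\eta_1\le1/2$, the sequence $\sqrt t\,\eta_t$ is nonincreasing, the sequence $t\eta_t$ is nondecreasing, and $M:=\sup_tM_t$ is finite.

For the adversary of Fact 2.4, the step sizes $\eta_t=t^{-a}/2$ are admissible for all $a\in(1/2,1]$. So is $\eta_t=t^{-1/2}(4+\ln t)^{-2}$, for which the time average keeps its $t^{-1/2}$ rate up to logarithmic factors. These choices are admissible for every $\delta$. With them, the conclusions of the next two theorems therefore hold almost surely against that adversary.

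### 4.1 Hedge

**Theorem 4.1.** *Fix any distribution $D$ and any family of tests closed under negation. The following dynamics satisfy $\frac1T\sum_{t\le T}\mathrm{err}^\circ(h_t)\to0$. If $\eta_t=c/t$, then moreover $\mathrm{err}^\circ(h_t)\to0$.*

> ***Hedge vs No-Regret***
>
> The adversary has regret $R_t$. The learner runs Algorithm 1 with admissible step sizes and $\gamma_t=0$.

*Proof.* Admissibility gives $\eta_t-\eta_{t+1}\ge\eta_t\big(1-\sqrt{t/(t+1)}\big)\ge\eta_t/(4t)$. By Lemma 3.3, $\sum_t\eta_tB_t/t\le4M$. Hence the tails $\zeta_T=\sum_{t\ge T}\eta_tB_t/t$ tend to zero. For $T\le s\le3T$ we have $\eta_s/s\ge\eta_T/(9T)$, so
$$\frac{\eta_T}{T}\sum_{s=T}^{3T}B_s\le9\zeta_T .$$

Fix $\alpha\in(0,\eta_1]$ and let $\tau=\lceil\alpha/\eta_T\rceil$. Then $\tau\le T$, because $T\eta_T\ge\eta_1$. By Lemma 3.2, the learner moves by at most $(\tau-1)\eta_T\le\alpha$ within any window of length $\tau$ that starts after time $T$. Apply Lemma 3.1 to each $h_t$, with the window starting at $t$:
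$$\frac1T\sum_{t=T+1}^{2T}\mathrm{err}^\circ(h_t)\le\alpha+\frac2{\tau T}\sum_{s=T}^{3T}B_s\le\alpha+\frac{18\zeta_T}\alpha .$$
Since $\alpha$ can be arbitrarily small, the left side tends to zero. Summing over dyadic blocks proves the first claim.

Now let $\eta_t=c/t$, so that $\sum_tB_t/t^2<\infty$. We always have $B_{t+1}\ge B_t-2$. If $B_t\ge\beta t$ for some $\beta\in(0,1]$, then $B_s\ge\beta t/2$ for $t\le s\le t+\beta t/4$. These terms contribute at least $\beta^2/32$ to the series. This can happen for only finitely many $t$, so $B_t=o(t)$.

Lemma 3.1 with $\tau=\lceil\alpha t\rceil$ now gives $\limsup_t\mathrm{err}^\circ(h_t)\le c\alpha$ for every $\alpha>0$. ∎

### 4.2 Damped Hedge

**Convergence of every iterate.** For step sizes near $t^{-1/2}$, Theorem 4.1 leaves room for rare bad iterates. Damping removes them.

**Theorem 4.2.** *In the setting of Theorem 4.1, the following dynamics satisfy $\mathrm{err}^\circ(h_t)\to0$.*

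> ***Damped Hedge vs No-Regret***
>
> The adversary has regret $R_t$. The learner runs Algorithm 1 with admissible step sizes such that $t\eta_t\to\infty$, and with $\gamma_t=\eta_t$.

*Proof.* By Lemma 3.3, the tails $\rho_t=\sum_{s\ge t}J_s$ tend to zero. By Lemma 3.2,
$$\sum_{s\ge t}\eta_sd_s^2\le2\rho_t. \tag{2}$$

We first show that $d_t\to0$. Since $d_s\le2$, Lemma 3.2 gives $|d_{s+1}-d_s|\le5\eta_s+4J_s$. Suppose that $d_t\ge\beta>0$ and $\rho_t\le\beta/16$. Then $d_s\ge\beta/2$ for every $s\ge t$ with $\sum_{r=t}^{s-1}\eta_r\le\beta/20$. The step sizes at these times $s$ sum to more than $\beta/20$, because $\sum_r\eta_r=\infty$. By (2), $2\rho_t\ge\beta^3/80$, which fails for large $t$. Hence $d_t\to0$, and so $\|h_t-a_t\|\le d_t+\eta_t\to0$.

Now fix $A\ge1$, and let $I$ be the window of length $\tau=\lceil A/\eta_t\rceil$ starting at $t$. For large $t$ we have $\tau\le t$. Lemma 3.3 gives $B_s\le M/\eta_{2t}\le2M/\eta_t$ for all $s\le2t$. So the first term in Lemma 3.1 is at most $4M/A$.

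The step sizes in $I$ sum to at most $A+1$. By Lemma 3.2, Cauchy–Schwarz and (2), the shadow moves during $I$ by at most
$$\sum_{s\in I}(\eta_sd_s+2J_s)\le\sqrt{2(A+1)\rho_t}+2\rho_t\longrightarrow0 .$$
Thus $\max_{s\in I}\|h_s-h_t\|\to0$. Lemma 3.1 gives $\limsup_t\mathrm{err}^\circ(h_t)\le4M/A$, and $A$ is arbitrary. ∎

**Finite horizons.** Lighter damping gives the optimal rate for a typical iterate.

**Theorem 4.3.** *Let $T\ge4$ and $\sqrt{KT}\le R\le T/K$, and set $\varepsilon=(KR/T)^{1/3}$. Under the following dynamics, the time average has error at most $4R/T$, and*
$$\frac1T\sum_{t=1}^T\mathrm{err}^\circ(h_t)\le58\Big(\frac{KR}T\Big)^{1/3}.$$

> ***Damped Hedge vs No-Regret***
>
> The adversary's regret is at most $R$ at all times $t\le T$. The learner runs Algorithm 1 with $\eta_t=\eta=K/R$ and $\gamma_t=1/\tau$, where $\tau=\lceil R/\varepsilon\rceil$.

*Proof.* The assumptions give $\varepsilon\le1$, $R\ge2$ and $R/\varepsilon=\varepsilon^2T/K$. Hence
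$$2\le\tau\le T,\qquad K\tau/T\le2\varepsilon^2,\qquad\eta\le\sqrt{K/T}\le\varepsilon .$$
In Lemma 3.3 we have $M_T=2K+T\eta^2/2+\eta R\le4K$. Therefore $B_t\le4R$ for all $t\le T$, which proves the first claim.

We also obtain $\sum_tJ_t\le4K$, and so $\sum_td_t^2\le8K\tau$. The mean $\bar d$ of $d_1,\dots,d_T$ is thus at most $\sqrt{8K\tau/T}\le4\varepsilon$.

Partition $[T]$ into windows with lengths in $[\tau,2\tau)$. For $s,t$ in the same window $I$, Lemma 3.2 gives
$$\|h_s-h_t\|\le d_s+d_t+2\eta+\sum_{r\in I}\Big(\frac{d_r}\tau+2J_r\Big).$$
Apply Lemma 3.1 to each $h_t$ with the window that contains $t$, and average over $t$:
$$\frac1T\sum_{t=1}^T\mathrm{err}^\circ(h_t)\le\frac{8R}\tau+4\bar d+2\eta+\frac{4\tau}T\sum_{t=1}^TJ_t\le8\varepsilon+16\varepsilon+2\varepsilon+32\varepsilon^2 .$$
This is at most $58\varepsilon$. ∎

Against the adversary of Fact 2.4, a typical iterate therefore has relaxed error $\widetilde O(T^{-1/6})$ after one pass over $T$ samples. The bound is independent of the domain and polylogarithmic in the numbers of classes and tests.

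### 4.3 Optimistic Hedge

Optimistic Hedge [RS13] performed best in the experiments of [HJZ23]. Given costs $c_1,c_2,\ldots\in\mathbb R^n$, with $c_0=0$, it plays $p_t\propto\exp\big(-\eta(c_{t-1}+\sum_{s<t}c_s)\big)$. By [SALS15, Proposition 7], for every $u\in\Delta_n$ and every $T$,
$$\sum_{t=1}^T\langle c_t,p_t-u\rangle\le\frac{\ln n}\eta+\eta\sum_{t=1}^T\|c_t-c_{t-1}\|_\infty^2-\frac1{4\eta}\sum_{t=2}^T\|p_t-p_{t-1}\|_1^2. \tag{3}$$

In general zero-sum games, this algorithm has no uniform polynomial rate, even for a random iterate [CFG+25]. Closure under negation restores such a rate for multicalibration, despite the loss of convexity.

**Theorem 4.4.** *Let $k\ge2$, and let $\mathcal F$ be a family of $m\ge2$ tests that are $L$-Lipschitz and closed under negation. For every $\varepsilon\in(0,1]$, the infinite run of the following dynamics contains at most $O(L^4\ln^3(km)/\varepsilon^4)$ iterates with $\mathrm{err}(h_t)>\varepsilon$.*

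> ***Optimistic Hedge vs Optimistic Hedge***
>
> At each $x$, the learner runs Optimistic Hedge on the costs $c_t(x)$. The adversary runs it on the exact costs $(-G_f(h_t))_{f\in\mathcal F}$. Both use $\eta=1/(10L)$.

*Proof.* Let
$$P=\sum_{t=2}^T\mathbb E_x\|h_t(x)-h_{t-1}(x)\|_1^2,\qquad Q=\sum_{t=2}^T\|q_t-q_{t-1}\|_1^2 .$$
For $t\ge2$, the learner's cost at $x$ changes by at most $\|q_t-q_{t-1}\|_1+L\|h_t(x)-h_{t-1}(x)\|_1$. By Fact 2.3(a), the adversary's cost changes by at most $3L\|h_t-h_{t-1}\|$.

Apply (3) at each $x$ with $u=\mu(x)$, take expectations, and add the adversary's bound. The payoffs $g_t$ cancel, leaving
$$\Lambda_T\le\frac{\ln(km)}\eta+5\eta+\eta(2Q+11L^2P)-\frac{P+Q}{4\eta}\le L\Gamma-LP,\qquad\Gamma:=11\ln(km).$$
Since $\Lambda_T\ge0$, we have $\Lambda_T\le L\Gamma$ for all $T$, and $\sum_{t\ge1}\|h_{t+1}-h_t\|^2\le\Gamma$.

Let $\tau=\lceil4L\Gamma/\varepsilon\rceil$. By Lemma 3.1, the mixture over any window of length $\tau$ has error at most $\varepsilon/2$. Suppose that $\mathrm{err}(h_t)>\varepsilon$. By Fact 2.3(a), the learner must move by at least $\varepsilon/(6L)$ in the window starting at $t$. By Cauchy–Schwarz, its squared movements in that window sum to at least $\varepsilon^2/(36L^2\tau)$.

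Each movement belongs to at most $\tau$ windows. So there are at most $36L^2\tau^2\Gamma/\varepsilon^2$ such times $t$. ∎

## 5 Limits of No-Regret Dynamics

Call a learner *uncoupled* if each $h_t$ is a deterministic function of the earlier costs $c_1,\dots,c_{t-1}$. It may know $k$, $K$, the horizon and the adversary's regret bound. Our learners are uncoupled, as is the pointwise Hedge learner of [HJZ23].

The bounds in this section concern general families of tests, and we do not claim them for binned tests in particular. They use a one-point domain, so a predictor is simply a distribution over labels. We certify large relaxed error as follows.

**Fact 5.1.** *Let $\alpha>0$ and $\theta\ge0$. Suppose that some $f\in\mathcal F$ has $G_f(h')\ge\alpha$ whenever $\|h'-h\|\le\alpha$, and $G_f\ge-\theta$ everywhere. Then $\mathrm{err}^\circ(h)\ge\alpha^2/(\alpha+\theta)$.*

*Proof.* Let $\kappa=(\alpha+\theta)/\alpha\ge1$. Then $G_f(h')+\kappa\|h'-h\|\ge\alpha$ for all $h'$. Averaging over $h'\sim p$ gives $\kappa\,(\mathrm{err}(p)+\mathbb E\|h'-h\|)\ge\alpha$. ∎

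### 5.1 The Cube Root Is Optimal

A no-regret adversary can conceal a violation of size $\varepsilon$ for about $R/\varepsilon$ rounds, separately for each test. We chain together about $K/\varepsilon^2$ such tests.

**Theorem 5.2.** *Let $T,K,R,\varepsilon$ be as in Theorem 4.3. There is a number of classes $k$ such that, for every uncoupled learner, there are a distribution with $\mathrm{KL}(\mu\|\mathrm{Uniform})\le K$, a finite family of tests, and an adversary with regret at most $R$ for which at least $T/2$ iterates have*
$$\mathrm{err}^\circ(h_t)\ge\frac1{144}\Big(\frac{KR}T\Big)^{1/3}.$$
*The same bound holds for the final predictor $\widehat h$ that the learner outputs after seeing all $T$ costs.*

*Proof.* Let $\beta=\varepsilon/4$, $\tau=\lfloor R/(2\varepsilon)\rfloor$ and $N=\lceil T/\tau\rceil+1$. Then $R/(4\varepsilon)\le\tau\le T/2$, and $N\le2T/\tau\le8K/\varepsilon^2$.

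*The problem.* Labels are vectors $y\in\{\pm1\}^N$. Their coordinates are independent with means $\beta\sigma_i$, for signs $\sigma_i$ to be chosen. The divergence from uniform is at most $N\beta^2\le K$.

Write $\bar y_i(h)=\mathbb E_{y\sim h}\,y_i$, which is $1$-Lipschitz in $h$. Say that $h$ *passes* coordinate $i$ if $\sigma_i\bar y_i(h)>0$. Let $f_i(h)$ be the vector whose entry at label $y$ is $w_i(h)\,y_i$, where
$$w_i(h)=1[h\text{ passes every }j<i]\cdot\frac\beta{\max\{\beta,|\bar y_i(h)|\}} .$$
Let $\mathcal F=\{0,\pm f_1,\dots,\pm f_N\}$. The violation
$$G_{f_i}(h)=w_i(h)\,(\bar y_i(h)-\beta\sigma_i)$$
lies in $[-2\beta,2\beta]$. Both $f_i$ and its violation depend only on $\sigma_1,\dots,\sigma_i$.

*The adversary.* Split the rounds into $N-1$ consecutive phases of at most $\tau$ rounds each. In phase $i$, the adversary plays the most violated of $0,\pm f_1,\dots,\pm f_{i-1}$, breaking ties in a fixed order. Its payoffs are nonnegative, and the play through phase $i$ is determined by $\sigma_1,\dots,\sigma_{i-1}$.

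Let $A_i$ be the set of rounds, in phases numbered at most $i$, whose iterates pass every $j<i$. For $i=1,\dots,N-1$ in turn, choose $\sigma_i$ so that at most half of the rounds in $A_i$ pass coordinate $i$. Then $|A_1|\le\tau$ and $|A_{i+1}|\le|A_i|/2+\tau$, so every $|A_i|\le2\tau$. Since there is no phase $N$, we have $|A_N|\le\tau\le T/2$. Finally, choose $\sigma_N$ so that $\widehat h$ fails coordinate $N$.

Consider the regret against $\pm f_i$. After phase $i$, the adversary does at least as well as these tests in every round. Before then, their violation is zero outside $A_i$. So the regret never exceeds $2\beta|A_i|\le\tau\varepsilon\le R$.

*The error.* The predictor $\widehat h$ fails some coordinate, as does every iterate outside $A_N$. Let $h$ be any such predictor, and let $i$ be the first index with $\sigma_i\bar y_i(h)<\beta/2$. If $\|h'-h\|\le\beta/4$, then $h'$ passes every $j<i$, and $z=\sigma_i\bar y_i(h')$ is at most $3\beta/4$. Hence
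$$-\sigma_iG_{f_i}(h')=\frac{\beta(\beta-z)}{\max\{\beta,|z|\}}\ge\frac\beta4 .$$
Fact 5.1, with $\alpha=\beta/4$ and $\theta=2\beta$, gives $\mathrm{err}^\circ(h)\ge\beta/36=\varepsilon/144$. ∎

### 5.2 No Rate Holds at Every Timestep

Theorem 4.2 cannot be given a rate that depends only on $K$ and the adversary's regret.

**Proposition 5.3.** *For every $t_0\ge1$ there is a $k$ such that, for every uncoupled learner, there are a problem with $K=2$ and an adversary with regret at most $1$ for which one of the following holds. Either $\mathrm{err}^\circ(h_t)$ does not tend to zero, or $\mathrm{err}^\circ(h_t)\ge1/528$ for some $t>t_0$.*

*Proof.* Labels are pairs $(z,y)\in[n]\times\{\pm1\}$, where $n>t_0+1$ is a power of two. Write $h_z$ for the $z$-marginal of $h$, and $\bar y(h)$ for its mean of $y$.

The adversary plays the zero test for $t_0$ rounds and best-responds afterwards. The nonconstant rows of a Sylvester–Hadamard matrix give $n-1$ distributions on $[n]$, each uniform on half of the points, at pairwise $\ell_1$ distance $1$. For one of them, call it $\nu$, the distance $r(h)=\|h_z-\nu\|_1$ is at least $1/2$ at each of the first $t_0$ iterates.

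Let the true label have $z\sim\nu$ and $y=\sigma$, for a sign $\sigma$ to be chosen. Let $w(h)=1$ if $r(h)<1/2$, and $w(h)=1/(2t_0)$ otherwise. Take $\mathcal F=\{0,\pm f_1,\pm f_2\}$, where $f_1(h)$ has entries $w(h)\,\mathrm{sign}(h_z(z)-\nu(z))$ and $f_2(h)$ has entries $1[r(h)<1/4]\,y$. Then
$$G_{f_1}(h)=w(h)\,r(h)\ge0,\qquad G_{f_2}(h)=1[r(h)<1/4]\,(\bar y(h)-\sigma).$$
Since $r\le2$, the adversary's regret never exceeds $1$.

The iterates do not depend on $\sigma$ up to and including the first time $t$ at which $r(h_t)<1/4$. If there is no such time, Fact 5.1 applied to $f_1$, with $\alpha=1/(16t_0)$ and $\theta=0$, keeps the relaxed error away from zero.

Otherwise $t>t_0$, and we choose $\sigma$ so that $\sigma\bar y(h_t)\le0$. Consider the predictors within distance $1/16$ of $h_t$. If $r(h_t)\ge1/8$, they all have $G_{f_1}\ge1/16$. If $r(h_t)<1/8$, they all have $-\sigma G_{f_2}\ge15/16$. Apply Fact 5.1 with $\alpha=1/16$ and $\theta=2$. ∎

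## 6 Other Multi-Objective Problems

We now drop the requirement that objectives come in opposite pairs. Consider any problem $(\mathcal D,\mathcal G,\mathcal H)$ with $\mathcal H$ finite. This includes multi-distribution and multi-group learning over finite classes, as formulated in [HJZ23], and every finite zero-sum game.

Write $\mathrm{gap}(p)=\mathcal L^*(p)-\min_{p'\in\Delta(\mathcal H)}\mathcal L^*(p')$. This function is convex and continuous. Among its minimizers there is therefore a unique one, $p^*$, of maximum Shannon entropy $H$.

The learner observes costs $c_t\in[0,1]^{\mathcal H}$. These may be the exact loss vectors $\mathcal L_{q_t}$, or any estimates such that
$$\sum_{s\le t}\langle\mathcal L_{q_s}-c_s,\ p_s-p^*\rangle\le R_t\quad\text{for all }t. \tag{4}$$
By Azuma's inequality, unbiased one-sample estimates almost surely satisfy (4) with $R_t=O(\sqrt{t\ln(2t)})$.

**Theorem 6.1.** *Let $b_t$ be a concave increasing sequence with $b_0=0$, $b_t/\sqrt t\to\infty$ and $b_t/t\to0$. Under the following dynamics, the learner has regret $O(b_t)$ and $p_t\to p^*$.*

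> ***Hedge vs No-Regret***
>
> The adversary has regret $R_t=o(b_t)$, and the costs satisfy (4). The learner plays
> $$p_t(h)\propto\exp\Big(-\frac1{b_t}\sum_{s<t}c_s(h)\Big).$$

*Proof.* We first derive a regret bound that keeps two terms which are usually discarded. Let $C_t=\sum_{s\le t}c_s$ and $w_t=b_t-b_{t-1}$, and define
$$\Psi(C,b)=\min_p\{\langle C,p\rangle-bH(p)\}.$$
For $b>0$, this equals $-b\ln\sum_he^{-C(h)/b}$. The minimum for $(C_{t-1},b_t)$ is attained at $p_t$. Therefore
$$\Psi(C_{t-1},b_t)\ge\Psi(C_{t-1},b_{t-1})-w_tH(p_t).$$
By Hoeffding's lemma,
$$\Psi(C_t,b_t)\ge\Psi(C_{t-1},b_t)+\langle c_t,p_t\rangle-\frac1{8b_t}.$$
Finally, every $u\in\Delta(\mathcal H)$ satisfies the identity
$$\langle C_t,u\rangle-b_{t+1}H(u)=\Psi(C_t,b_{t+1})+b_{t+1}\mathrm{KL}(u\|p_{t+1}).$$

Let $\tilde p_t=\frac1{b_t}\sum_{s\le t}w_sp_s$ and $V_t=\sum_{s\le t}1/(8b_s)$. Note that $V_t=o(\sqrt t)$, and so $V_t=o(b_t)$. Chain the three displays, starting from $\Psi(0,0)=0$, and use the concavity of $H$. This gives
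$$\sum_{s\le t}\langle c_s,p_s-u\rangle+b_{t+1}\mathrm{KL}(u\|p_{t+1})\le b_{t+1}\big(H(\tilde p_{t+1})-H(u)\big)+V_t. \tag{5}$$
In particular, the learner's regret on its costs is $O(b_t)$.

Now take $u=p^*$, and let $\bar p_t$ be the uniform average of $p_1,\dots,p_t$. By (4) and the adversary's regret bound, the sum in (5) is at least $t\,\mathrm{gap}(\bar p_t)-2R_t$. Hence
$$t\,\mathrm{gap}(\bar p_t)+b_{t+1}\mathrm{KL}(p^*\|p_{t+1})\le b_{t+1}\big(H(\tilde p_{t+1})-H(p^*)\big)+o(b_t). \tag{6}$$

We use (6) twice. First, its right side is $o(t)$, so $\mathrm{gap}(\bar p_t)\to0$. Summation by parts gives
$$\tilde p_t=\frac{tw_t}{b_t}\,\bar p_t+\sum_{s<t}\frac{s(w_s-w_{s+1})}{b_t}\,\bar p_s .$$
This is a convex combination, because $b$ is concave, and the weight on each fixed $s$ tends to zero. So $\mathrm{gap}(\tilde p_t)\to0$. Every limit point of $\tilde p_t$ is thus optimal, and $\limsup_tH(\tilde p_t)\le H(p^*)$.

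Second, drop the nonnegative first term of (6) and divide by $b_{t+1}$. It follows that $\mathrm{KL}(p^*\|p_{t+1})\to0$. ∎

For example, $b_t=\sqrt t\,(3+\ln t)$ works against every adversary with regret $O(\sqrt{t\ln(2t)})$. Last-iterate convergence then costs the learner one logarithmic factor in regret. Our final theorem shows that some separation between the two players' regrets is necessary, whatever algorithm the learner uses.

**Theorem 6.2.** *Let $b_t$ be concave and increasing, with $b_0=0$ and $\sqrt t\le b_t=o(t)$. There are a problem with two hypotheses and two objectives, and an adversary with regret $O(b_t)$ against every learner, such that no learner whose regret is always at most $b_t$ has $\mathrm{gap}(p_t)\to0$.*

*Proof.* Take matching pennies: $\mathcal H=\{0,1\}$, with losses $h$ and $1-h$. Identify $p_t$ with the probability of $h=1$. The adversary's mixture corresponds to a number $z_t\in[-1,1]$, and the loss is $\frac12+z_t(p_t-\frac12)$. The only optimal solution is $p=1/2$.

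Choose times $t_j$ so sparse that the numbers $n_j=\lceil20b_{t_j}\rceil$ satisfy $n_j\le t_j$ and $n_{j+1}\ge2n_j$, and also $t_{j+1}>2t_j$. During each block $(t_j,t_j+n_j]$, the adversary plays $z_t=1$. On the remaining rounds, it runs anytime Hedge, which has regret at most $2\sqrt t$ on those rounds. The first $j$ blocks contain at most $2n_j$ rounds, so the adversary's total regret is $O(b_t)$.

Suppose that $p_t\to1/2$. With $Z_t=\sum_{s\le t}z_s$, the learner's regret is
$$\sum_{s\le t}z_s\big(p_s-\tfrac12\big)+\tfrac12|Z_t| .$$
The Hedge rounds contribute at least $-2\sqrt t$ to the sum. For $t\le t_j+n_j$, the block rounds contribute $o(n_j)$ in absolute value. A learner with regret at most $b_t$ must therefore have $|Z_t|\le6b_t+o(n_j)$ at both ends of block $j$.

Concavity gives $b_{2t}\le2b_t$, so
$$n_j=Z_{t_j+n_j}-Z_{t_j}\le18b_{t_j}+o(n_j).$$
For large $j$, this contradicts $n_j\ge20b_{t_j}$. ∎
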